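# A randomized curse of dimensionality for general mixed variational inequalities with bi-Hölder data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact implicit methods for general mixed variational inequalities allow the inner operator $h$ to be any homeomorphism. We show that this generality rules out an efficient bound on the number of operator evaluations. Fix any $\theta\in(0,1)$, and let $h:\mathbb R^n\to\mathbb R^n$ and its inverse have modulus of continuity $2\max\{t,t^\theta\}$. For large $n$ and small $\epsilon$, every deterministic or randomized method based on exact point evaluations needs, in the worst case, $\epsilon^{-cn}$ of them to reach residual $\epsilon$, where $c=c(\theta)>0$. This holds on instances for which Bnouhachem's inexact splitting method needs only $O(\log(1/\epsilon))$ outer iterations. Exhaustive search matches the bound up to the constant in the exponent, and the bound is false for $\theta=1$.

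*Keywords:* general mixed variational inequalities, inexact implicit methods, oracle complexity, randomized lower bounds, bi-Hölder homeomorphisms.

*2010 MSC:* 65K10, 65Y20, 68Q17.

## 1. Introduction

Variational inequalities give a common form to equations, complementarity problems and optimality conditions. Let $F,h:\mathbb R^n\to\mathbb R^n$, and let $\varphi$ be proper, convex and lower semicontinuous. The general mixed variational inequality (GMVI) asks for $u^*$ with

$$\langle F(u^*),h(v)-h(u^*)\rangle+\varphi(h(v))-\varphi(h(u^*))\ge0\qquad\forall v\in\mathbb R^n. \tag{1}$$

Two special cases matter here.

- If $h=I$ and $\varphi$ is the indicator of a closed convex set, (1) is the classical variational inequality.
- If $h$ is onto, $F=h$ and $\varphi=0$, then (1) is the equation
$$h(u^*)=0. \tag{2}$$

The residual of (1) is $g(u,\alpha)=h(u)-(I+\alpha\partial\varphi)^{-1}[h(u)-\alpha F(u)]$. For (2) it equals $\alpha h(u)$. Given $\beta\in(0,2)$, an implicit method takes for $u^{k+1}$ an approximate zero of

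$$\Lambda_k(u)=h(u)+\alpha_kF(u)-h(u^k)-\alpha_kF(u^k)+\beta g(u^k,\alpha_k).$$

Several papers have relaxed the accuracy required of this zero [4, 8, 9, 14, 19]. Bnouhachem [5] combined the tolerances of [14] and [8] into the test

$$\|\Lambda_k(u^{k+1})\|^2\le\varrho_k^2\|g(u^{k+1},\alpha_k)-g(u^k,\alpha_k)\|^2+\varrho_k\alpha_k\langle F(u^{k+1})-F(u^k),h(u^{k+1})-h(u^k)\rangle, \tag{3}$$

where $\sup_k\varrho_k<(2-\beta)/2$. That paper assumes only that a solution exists, that $h$ is a homeomorphism, and that $F$ is continuous and $h$-monotone. It also supplies an inner iteration intended to meet (3) by evaluating $h$ and $F$. Its experiments take $h=I$. This raises the question whether some inner solver makes the method efficient for general $h$, at least when $h$ and $h^{-1}$ are quantitatively continuous.

The known exponential lower bounds for Brouwer fixed points do not answer this question. They are due to Hirsch, Papadimitriou and Vavasis [10], to Babichenko [2] for randomized methods, and to Rubinstein [17] in the Euclidean norm; see [1] for variational inequalities. None of them imposes injectivity. For bi-Hölder maps, Rösnick-Neugebauer [16] gives hardness results in the bit model. These concern the dependence on the Hölder parameters and are conditional on $\mathrm P\ne\mathrm{UP}\cap\mathrm{coUP}$.

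In this paper we give an unconditional negative answer. Put $\omega(t)=\max\{t,t^\theta\}$. Let $\mathcal C_n(\theta)$ be the class of homeomorphisms $h$ of $\mathbb R^n$ such that $\|h(0)\|\le1$ and, for all $u,v$,

$$\|h(u)-h(v)\|\le2\omega(\|u-v\|),\qquad\|u-v\|\le2\omega(\|h(u)-h(v)\|). \tag{4}$$

A *method* adaptively chooses points of $\mathbb R^n$ and receives the exact values of $h$ there. It may use randomness and unlimited computation, but has no other access to $h$ or $h^{-1}$.

For every fixed $\theta<1$, large $n$ and small $\epsilon$, we prove that reaching $\|h(u)\|\le\epsilon$ on $\mathcal C_n(\theta)$ takes $\epsilon^{-\Theta(n)}$ evaluations in the worst case (Theorem 4.3 and Proposition 5.3). Hence no choice of tolerance, parameter rule or inner solver avoids the curse of dimensionality.

## 2. Preliminaries

For $x\in\mathbb R^d$ we write
$$|x|=\Big(\frac1d\sum_ix_i^2\Big)^{1/2},\qquad[x]=\min_{z\in\mathbb Z^d}|x-z|.$$
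A product of such spaces carries the norm $\|(x_1,\dots,x_q)\|=(\sum|x_i|^2)^{1/2}$, so it is isometric to a standard Euclidean space. *Periodic* means invariant under integer translations. The symbol $\Delta$ denotes the difference between the values of a quantity at two inputs. To *scale* a map $\Phi$ by $s$ is to replace it by $s\Phi(\cdot/s)$.

**Lemma 2.1.** ([12]) *A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.*

By composing with a projection, we may keep the extension in any closed convex set that contains the original values.

**Lemma 2.2.** ([7, Theorem II.13]) *Let $M$ be a $k\times l$ matrix of independent standard Gaussians, and let $t>0$. Its largest singular value exceeds $\sqrt k+\sqrt l+t$ with probability at most $e^{-t^2/2}$. If $k\ge l$, the same bound holds for the probability that its smallest singular value is below $\sqrt k-\sqrt l-t$.*

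The next lemma says that a vector near the integer lattice can store a small vector of proportional dimension. The use of a well-spread subspace comes from error correction over the reals [6]. Put $r=400$.

**Lemma 2.3.** *There is an absolute constant $\kappa\in(0,1/32]$ with the following property. For every $d$ there are a linear isometry $N:\mathbb R^d\to\mathbb R^{rd}$ and a 2-Lipschitz map $R:\mathbb R^{rd}\to\mathbb R^d$ with $|R|\le1$ such that*
$$m(w):=w-NR(w),\qquad\nu(w):=\max\{[m(w)],|R(w)|\}$$
*satisfy:*

1. *If $[w]\le\kappa/3$, then $\nu(w)\le\kappa$.*
2. *If $\nu(w)\le8\kappa$ and $|a|\le8\kappa$, then $w'=m(w)+Na$ has $R(w')=a$ and $m(w')=m(w)$.*

**Proof:** Fix $\eta_0\le1/100$ so small that there are at most $e^d$ sets $J$ of $\lfloor\eta_0rd\rfloor$ coordinates, for every $d$. Apply Lemma 2.2, with $t=2\sqrt d$, to a Gaussian $rd\times d$ matrix and to its submatrices with row sets $J$. With probability at least $1-(e^d+1)e^{-2d}>0$, the matrix has smallest singular value at least $17\sqrt d$ and all these submatrices have norm at most $5\sqrt d$. Let $N$ be an isometry onto its range. Then the coordinate projections satisfy $\|P_JN\|\le1/2$ whenever $\#J\le\eta_0rd$.

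Put $\kappa=\sqrt{\eta_0}/256$ and $\Omega=\{w:[w]\le16\kappa\}$. Let $\sigma$ be the continuous 1-periodic function that equals $t$ on $[-1/4,1/4]$ and has slope $-1$ on $[1/4,3/4]$. We apply it coordinatewise. For $w\in\Omega$, consider
$$a\mapsto a+N^*\sigma(w-Na),\qquad|a|\le48\kappa.$$
Since $[w-Na]\le64\kappa$, at most $\eta_0rd$ coordinates of $w-Na$ are at distance $1/4$ or more from $\mathbb Z$. The linear pieces of this map therefore have derivatives $2N^*P_JN$, of norm at most $1/2$. Its value at $0$ has norm at most $[w]$.

It follows that the map has a unique fixed point $R(w)$, that $|R(w)|\le2[w]$, and that $R$ is 2-Lipschitz on $\Omega$. This gives the first assertion. By uniqueness, $R(w+Na)=R(w)+a$ whenever $w,w+Na\in\Omega$ and $|a|\le16\kappa$.

Extend $R$ by Lemma 2.1. In the second assertion, $w$ and $w'=w+N(a-R(w))$ both lie in $\Omega$, so the last identity applies. □

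We fix one pair $N,R$ for each dimension. The maps $m$ and $\nu$ are 3-Lipschitz. Put
$$R_s(w)=sR(w/s),\qquad m_s(w)=sm(w/s),\qquad\nu_s(w)=\nu(w/s).$$
We call $w$ *$s$-clean* if $\nu_s(w)\le\kappa$.

From now on, $\eta=\kappa^2/9$ and $b=\lceil16/\eta\rceil$. The dimension $d$ is a multiple of $64rb$, and $1/\delta$ is an integer larger than a suitable absolute constant. The letter $C$ denotes absolute constants. A quantity is *moderate* if it is at most $\delta^{-C}$. When a lemma has moderate hypotheses, the exponents in its conclusion depend only on those in its hypotheses.

## 3. The proposed instances

The construction has three parts.

- We build a non-injective map $S$ that appears to round most coordinates of every point.
- We approximate $S$ by a homeomorphism, except on a small, randomly placed set.
- The approximation error could reveal that set, so we cancel it exactly with the help of a clean vector at a finer scale.

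Fix an integer $T\ge1$. Given independent random seeds $\xi_1,\dots,\xi_T$, call a random point $x$ *$i$-fresh* if $(x,\xi_1,\dots,\xi_{i-1})$ is independent of $(\xi_i,\dots,\xi_T)$. All seeds below take finitely many values.

The first lemma is a version of the path constructions in [3, 10, 17].

**Lemma 3.1.** *Let $k$ be a multiple of 64. There are seeds $\xi_1,\dots,\xi_T$ and $(C/\delta)$-Lipschitz maps $G^i:\mathbb R^k\to[0,1]^k$, with $G^i$ determined by $\xi_1,\dots,\xi_i$, that have the following property. If $x$ is $i$-fresh, then with probability at least $1-2T^6\delta^{k/8}$ we have $G^T(x)=G^i(x)$, and this vector differs from $x$ by at least $\delta$ in more than $k/4$ coordinates.*

**Proof:** Let $v_0,\dots,v_{3T-1}$ be independent and uniform on $\{\delta,2\delta,\dots,1\}^k$, and put $\xi_i=(v_{3i-3},v_{3i-2},v_{3i-1})$. Let $|x|_j$ be the distance from $x$ to the vectors with at most $j$ nonzero coordinates. Then $|x+y|_{k/2}\le|x|_{k/4}+|y|_{k/4}$.

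Call a list of vertices *generic* if $|p-p'|_{k/2}>8\delta$ whenever $p$ and $p'$ are convex combinations over two disjoint index sets of size at most three.

Let $p$ be such a combination with fixed weights, and let $y$ be independent of its vertices. If $|p-y|_{k/2}\le10\delta$, then at least $k/4$ coordinates of $p-y$ have modulus at most $20\delta$. One weight is at least $1/3$, so this has probability at most $2^k(121\delta)^{k/4}$. The weights have an $\ell_1$-net of mesh $\delta$ and size $C\delta^{-2}$. Thus each of the following events fails with probability at most $T^6\delta^{k/8}$:

- (i) The full list is generic.
- (ii) $|x-p|_{k/4}>4\delta$ for all $p\in[v_j,v_{j+1}]$ with $j\ge3i-3$.

If $v_0,\dots,v_{3i-1}$ is not generic, put $G^i\equiv v_0$. Otherwise let $\Gamma$ be the polygonal curve with $\Gamma(j)=v_j$, continued as a constant on each side of $[0,3i-1]$. Define
$$\rho_j(x)=\min_{p\in[v_j,v_{j+1}]}|x-p|_{k/4},\qquad\rho=\min_j\rho_j,\qquad\tau=\frac{\sum_jj\,(4\delta-\rho_j)_+}{\sum_j(4\delta-\rho_j)_+},$$
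where $\tau$ is used only when $\rho\le3\delta$. By genericity, the indices with $\rho_j(x)\le4\delta$ are at most two consecutive integers. Hence $|\tau-j|\le1$ for each of them. Set

$$G^i(x)=\begin{cases}\Gamma(\tau+3),&\rho\le\delta,\\ \Gamma(\tau+9-6\rho/\delta),&\delta\le\rho\le2\delta,\\ (3-\rho/\delta)\Gamma(\tau-3)+(\rho/\delta-2)v_0,&2\delta\le\rho\le3\delta,\\ v_0,&\rho\ge3\delta.\end{cases}$$

The cases agree where they meet. Locally $\tau$ involves at most two weights, and their sum is at least $\delta$ where $\rho\le3\delta$. So $G^i$ is $(C/\delta)$-Lipschitz.

Assume (i) and (ii). Only segments with $j\le3i-4$ contribute to $\tau$, so $\tau+3\le3i-1$ and $G^T(x)=G^i(x)$. It suffices to show $|G^i(x)-x|_{k/4}\ge\delta$. This is clear if $\rho\ge\delta$ and $G^i(x)$ lies on $\Gamma$. Let $j$ attain $\rho$. Two cases remain.

- If $\rho<\delta$, then $G^i(x)$ is a convex combination of two vertices of index at least $j+2$.
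- If $2\delta\le\rho\le3\delta$ and $\tau>4$, it is a convex combination of three vertices of index at most $j-2$.

In both cases genericity gives $|G^i(x)-x|_{k/4}>8\delta-\rho\ge\delta$. □

**Lemma 3.2.** *There are seeds $\xi_1,\dots,\xi_T$ and moderately Lipschitz maps $S^i:\mathbb R^d\to\mathbb R^d$, with $S^i$ determined by $\xi_1,\dots,\xi_i$, such that $S^i-I$ is periodic with values in $[-1,1]^d$. Moreover, with $c_0=1/(16b)$, every $i$-fresh $x$ satisfies*
$$S^T(x)=S^i(x)\qquad\text{and}\qquad[S^i(x)]\le\kappa/6$$
*with probability at least $1-T^6\delta^{c_0d}$.*

**Proof:** Put $k=d/b$. Fix a set of at least $\eta d$ coordinates, and partition all coordinates at random into $k$ groups of size $b$. The set misses more than $k/8$ groups with probability at most $2^k(1-\eta)^{d/8}\le e^{-\eta d/16}$. Since $2^de^{-b\eta d/16}<1$, we can fix $b$ partitions such that every such set misses at most $k/8$ groups in one of them.

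Let $\psi$ be the 1-periodic piecewise linear function with values $0,0,1,0$ at $0,\frac13,\frac23,1$. A *round* uses a partition $J_1,\dots,J_k$ and a map $G$ from Lemma 3.1. It computes
$$z_l=\max_{j\in J_l}\psi(x_j),\qquad t_l=\frac{1+G(z)_l}{3}.$$
It then replaces each $x_j$ with $j\in J_l$ by
$$\lfloor x_j\rfloor+P_{[0,1]}\Big(\frac12+\frac2\delta\big(x_j-\lfloor x_j\rfloor-t_l\big)\Big).$$
A round is moderately Lipschitz and commutes with integer translations. It fixes integer coordinates and keeps every other coordinate in its closed unit interval.

A coordinate stays nonintegral only if it is within $\delta/4$ of $t_l$ modulo 1, and then $|\psi(x_j)-G(z)_l|<\delta$. Consequently, if $|z_l-G(z)_l|\ge\delta$ and $J_l$ contains a nonintegral coordinate, then $J_l$ gains an integral one.

Let $S^i$ consist of $8b$ sweeps through the $b$ partitions. Each round uses $G^i$ from its own independent copy of Lemma 3.1, and $\xi_i$ collects the $i$th seeds of all the copies. The input of each round is $i$-fresh for that round. So the conclusion of Lemma 3.1 holds in all rounds, except with probability $16b^2T^6\delta^{k/8}\le T^6\delta^{c_0d}$.

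On this event $S^T(x)=S^i(x)$. If $\eta d$ or more coordinates were nonintegral at the end, every sweep would have gained more than $k/8$ integral coordinates. The total gain would exceed $d$, which is impossible. Hence $[S^i(x)]\le\sqrt\eta/2=\kappa/6$. □

To approximate $S^T$ by a homeomorphism, we store information in small perturbations and recover it by shears. This idea appears for coupling networks in [13], and [15] makes related use of Lemma 2.1. The next lemma is a general position argument in the style of [11].

For $x\in\mathbb R^k$ put $E(x)=(\cos2\pi x,\sin2\pi x)\in\mathbb R^{2k}$. Then $|E|\le1$ and $[\Delta x]\le|\Delta E|\le5[\Delta x]$. When $1/\gamma$ is an integer, let $Y_\gamma\subset\mathbb R^d$ be the set of vectors with at most $d/16$ coordinates outside $\gamma\mathbb Z$.

**Lemma 3.3.** *Let $1/\gamma$ be a moderate integer, $k=d/2$ and $l\le d$. Let $A:\mathbb R^d\to\mathbb R^k$ and $V:\mathbb R^d\to\mathbb R^l$ be moderately Lipschitz. Suppose that $V$ is periodic, $A$ is periodic modulo $\mathbb Z^k$, and $|V|\le1$. Then there are a linear map $W$ with $\|W\|\le\gamma$ and a periodic, moderately Lipschitz map $Q$ with $|Q|\le1$ such that*
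$$|Q(A(x)+WV(x))-V(x)|\le\gamma\qquad\forall x\in Y_\gamma.$$

**Proof:** Let $W$ be a Gaussian $k\times l$ matrix multiplied by $\gamma/(4\sqrt l)$. By Lemma 2.2, $\|W\|\le\gamma$ with probability greater than $1/2$.

Let $L\ge1$ be a moderate bound for $\operatorname{Lip}A+\operatorname{Lip}V$, and let $0<s\le\gamma/2$. Modulo $\mathbb Z^d$, the set $Y_\gamma$ has a net of mesh $s/(4L)$ and size at most $(C/\gamma)^d(L/s)^{d/16}$.

Consider two net points with $|\Delta V|\ge\gamma/4$. The coordinates of $W\Delta V$ are independent Gaussians with standard deviation at least $\gamma^2/16$. If $[\Delta A+W\Delta V]\le2s$, then half the coordinates of this vector are within $4s$ of $\mathbb Z$. The probability that this happens for some pair is at most
$$(C/\gamma)^{2d}(L/s)^{d/8}(Cs/\gamma^2)^{d/4},$$
which is below $1/2$ for a suitable moderate $1/s$.

We can therefore fix $W$ with $\|W\|\le\gamma$ such that $\bar A=E(A+WV)$ satisfies, on all of $Y_\gamma$,
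$$|\Delta\bar A|<s\ \Longrightarrow\ |\Delta V|<\gamma/2.$$
Choose a maximal subset of $Y_\gamma$ on which the values of $\bar A$ are $(s\gamma/8)$-separated. On it, $\bar A(x)\mapsto V(x)$ is $(4/s)$-Lipschitz. Extend this map to $\bar Q$, with values in the unit ball, and put $Q=\bar Q\circ E$. By maximality, the error at any point of $Y_\gamma$ is at most $\gamma/2+(4/s)(s\gamma/8)=\gamma$. □

**Lemma 3.4.** *Let $S$ be moderately Lipschitz, with $S-I$ periodic and valued in $[-1,1]^d$. Let $\zeta$ be uniform on $\{\delta,2\delta,\dots,1\}^d$. There are homeomorphisms $B_\lambda$ of $\mathbb R^d$, $0\le\lambda\le1$, determined by $S$ and $\zeta$, such that:*

1. *$B_0=I$ and $|B_\lambda(x)-x|\le3$.*
2. *The maps $(\lambda,x)\mapsto B_\lambda(x)$ and $B_\lambda^{-1}$ are moderately Lipschitz.*
3. *For each fixed $x$, $\Pr\big(|B_1(x)-S(x)|>\delta^2\big)\le\delta^{d/32}$.*

**Proof:** Split vectors into halves, $x=(x',x'')$. By Lemma 2.1 we can write $S(x)-x=\bar S(E(x'),E(x''))$, where $\bar S$ is moderately Lipschitz with values in $[-1,1]^d$. Choose a moderate integer $1/\gamma$ with
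$$100\gamma\,(1+\operatorname{Lip}S+\operatorname{Lip}\bar S)\le\delta^2.$$

Apply Lemma 3.3 to $A=x''$ and $V=E(x')$, obtaining $W_1$ and $Q_1$. Put
$$z=x''+W_1E(x'),\qquad(a'(z),a''(z))=\bar S(Q_1(z),E(z)).$$
Apply it again to $A=x'+a'(z)$ and $V=a''(z)$, regarded as functions of $x$, obtaining $W_2$ and $Q_2$. Let $\Sigma$ be the composition of the three shears
$$(x',x'')\mapsto(x',z)\mapsto(y,z)\mapsto(y,z+Q_2(y)),\qquad y=x'+a'(z)+W_2a''(z).$$
Then $\Sigma$ is $L$-bi-Lipschitz for some moderate $L$. On $Y_\gamma$ it satisfies $|\Sigma-S|\le2\gamma+6\gamma\operatorname{Lip}\bar S\le\delta^2/2$.

Let $\pi$ vanish on $[0,1-\delta]$, increase linearly to $\pi(1)=1$, and satisfy $\pi(t+1)=\pi(t)+1$. Define, coordinatewise,
$$\bar x=\gamma\,\pi(x/\gamma+\zeta),\qquad\Sigma_0(x)=(1-1/L)\bar x+x/L.$$
Then $|\bar x-x|\le\gamma$ and $|\Sigma_0(x)-\bar x|\le\gamma/L$. The coordinate functions of $\Sigma_0$ have slopes in $[1/L,1/\delta]$.

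Put $B_1=\Sigma\circ\Sigma_0$. To define $B_\lambda$, replace each of its four factors $\Phi$ by $(1-\lambda)I+\lambda\Phi$. The first two assertions follow.

The coordinates of $\bar x$ are independent, and each lies outside $\gamma\mathbb Z$ with probability at most $\delta$. So $\bar x\in Y_\gamma$, except with probability $2^d\delta^{d/16}\le\delta^{d/32}$. When $\bar x\in Y_\gamma$,
$$|B_1(x)-S(x)|\le\gamma+\delta^2/2+\gamma\operatorname{Lip}S\le\delta^2.\qquad\square$$

We now define the basic component of our instances.

**Construction 3.5** (a *stage* of dimension $d$ and ratio $\delta$). It is the following map $\Phi(x,w)=(x^+,w^+)$ of $\mathbb R^d\times\mathbb R^{rd}$.

*Step 0.* Take $S=S^T$ from Lemma 3.2, and $B_\lambda$ from Lemma 3.4 with an independent $\zeta$. Let $L_0\ge3$ be a nonrandom moderate bound for the Lipschitz constants in Lemma 3.4, and put $K=4L_0^2$. Define three cutoffs with values in $[0,1]$, each interpolating linearly between its two thresholds:

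- $\chi(w)=1$ if $\nu_\delta(w)\le\kappa$, and $\chi(w)=0$ if $\nu_\delta(w)\ge2\kappa$;
- $\lambda(w)=1$ if $[m(w/\delta)]\le4\kappa$, and $\lambda(w)=0$ if $[m(w/\delta)]\ge8\kappa$;
- $\phi(z)=1$ if $|z|\le K$, and $\phi(z)=0$ if $|z|\ge2K$.

Let $P_0z=(4\kappa\delta/K)z$. Let $P_1$ be the radial map that equals $I$ for $|z|\le4\kappa\delta$, equals $P_0$ for $|z|\ge2K$, and has an affine radial profile in between. Put $P_\lambda=(1-\lambda)P_0+\lambda P_1$. For $p,o\in\mathbb R^d$ with $|o|\le1$, define
$$U_\lambda(z)=B_{\lambda\phi(z)}(p+z)-p-\lambda\phi(z)\,o,\qquad\vartheta_\lambda=P_\lambda\circ U_\lambda\circ P_0^{-1},$$
$$\Theta_{p,o}(w)=m_\delta(w)+N\vartheta_{\lambda(w)}(R_\delta(w)).$$
Finally, let $D(x)$ be the projection of $S(x)-B_1(x)$ onto the ball of radius $\delta^2$ about $0$.

*Step 1.* Put $\tilde w=w-\chi(w)ND(x)$.

*Step 2.* Put $x^+=B_1(x)-R_\delta(\tilde w)$.

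*Step 3.* Put $w^+=\Theta_{p,o}^{-1}(\tilde w)$, where $p=m(x^+)$ and $o=x^+-p$.

**Lemma 3.6.** *There is an absolute constant $C_1$ such that, with $L=\delta^{-C_1}$, every stage has the following properties.*

1. *$\Phi$ is an $L$-bi-Lipschitz homeomorphism that moves points by at most 5, and $m_\delta(w^+)=m_\delta(w)$.*
2. *For any two inputs,*
$$|\Delta x^+|\le3|\Delta w|+L|\Delta x|,\qquad|\Delta w|\le2|\Delta x^+|+L\big(|\Delta m(x^+)|+|\Delta w^+|\big). \tag{5}$$
3. *Call $x$ good if $[S(x)]\le\kappa/6$ and $|B_1(x)-S(x)|\le\delta^2$. If $x$ is good, then $[x^+]\le\kappa/3$. If also $w$ is $\delta$-clean, then $w^+$ is $\delta$-clean and*
$$x^+=S(x)-R_\delta(w),\qquad w^+=m_\delta(w)+NP_0\big(x-m(x^+)\big). \tag{6}$$

**Proof:** Since $\phi$ is $(1/K)$-Lipschitz,
$$|\Delta U_\lambda|\ge\Big(\frac1{L_0}-\frac{2L_0}K\Big)|\Delta z|=\frac{|\Delta z|}{2L_0}.$$
Thus $U_\lambda$ is moderately bi-Lipschitz. Its image is closed, and it is open by invariance of domain, so $U_\lambda$ is onto.

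The radial profile of $P_\lambda$ has slopes in $[2\kappa\delta/K,1]$. Hence $\vartheta_\lambda$ and its inverse are moderately Lipschitz, jointly in the argument and in $\lambda,p,o$. Also, $\vartheta_\lambda$ is 1-Lipschitz in $o$. It is the identity when $\lambda=0$, and it always fixes every point of norm at least $8\kappa\delta$.

It follows that $\Theta_{p,o}$ fixes every $w$ with $\nu_\delta(w)\ge8\kappa$. At the other points, Lemma 2.3 shows that it preserves $m_\delta$ and applies $\vartheta_{\lambda(w)}$ to $R_\delta$. So it is a homeomorphism, and its inverse is given by the same formula with $\vartheta^{-1}$.

For fixed $x$, Step 1 perturbs the identity by a map with Lipschitz constant at most $3\delta/\kappa\le1/2$. It also preserves $m_\delta$, by Lemma 2.3. Each of the three steps is therefore a moderately bi-Lipschitz change of variables. We have $|x^+-x|\le4$ and $|w^+-w|\le2\delta$. This proves the first assertion and the first inequality in (5).

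Suppose that $\chi(w)\ne0$. Then $\nu_\delta(\tilde w)\le4\kappa$, so $\lambda(\tilde w)=1$. The vector $z=x-p$ has $|z|\le5$, and
$$U_1(z)=B_1(x)-x^+=R_\delta(\tilde w).$$
The last vector is fixed by $P_1$. Hence $\vartheta_1(P_0z)=R_\delta(\tilde w)$, which means that
$$w^+=m_\delta(w)+NP_0(x-p),\qquad x=p+P_0^{-1}R_\delta(w^+). \tag{7}$$

Consequently, for every input, whether or not $\chi(w)$ vanishes,
$$w=\Theta_{p,o}(w^+)+\chi(w)\,ND\big(p+P_0^{-1}R_\delta(w^+)\big).$$
The right side is $\frac12$-Lipschitz in $w$, 1-Lipschitz in $o$, and moderately Lipschitz in $(p,w^+)$. Since $|\Delta o|\le|\Delta x^+|+|\Delta p|$, the second inequality in (5) follows.

If $x$ is good, then $[x^+]\le\kappa/6+\delta^2+\delta\le\kappa/3$ and $D(x)=S(x)-B_1(x)$. If also $w$ is $\delta$-clean, then $\chi(w)=1$ and $R_\delta(\tilde w)=R_\delta(w)-D(x)$. Together with (7), this gives (6). Finally $|P_0(x-p)|\le\kappa\delta$, so $w^+$ is $\delta$-clean. □

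**Remark 3.7.** Formula (6) does not involve $\zeta$, and it uses $S$ at one point only. This keeps the exceptional set hidden. The coefficients 3 and 2 in (5) do not depend on $\delta$. This allows $\theta$ to be arbitrarily close to 1.

## 4. The lower bound

In this section we compose many stages, estimate the modulus of continuity of the result, and show that a method learns it slowly.

Fix $\theta\in(0,1)$ and an integer $q$ with $(1-\theta)(q-1)\ge3C_1+1$. Constants $C_q$ depend only on $q$. Let $1/\delta_1$ be an integer that is sufficiently large in terms of $q$, and put
$$\delta=\delta_1^{\,r^q},\qquad\mu=\delta^{q-1}\delta_1,\qquad X=X_1\times\dots\times X_q,\qquad X_i=\mathbb R^{r^id}.$$

A *cycle* is the homeomorphism of $X$ obtained in two phases.

- **(a)** Split $X_q$ into $r^q$ pieces of dimension $d$. For each piece in turn, apply a stage of ratio $\delta_1$, scaled by $\delta^{q-1}$, with $x$ in that piece and $w\in X_1$.
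- **(b)** For $i=q-1,\dots,1$, apply a stage of ratio $\delta$, scaled by $\delta^{i-1}$, with $x\in X_i$ and $w\in X_{i+1}$.

Let $\Psi_j$ be a cycle scaled by $\mu^{T-j}$, and define
$$f=\Psi_T\circ\dots\circ\Psi_1.$$
All stages have independent seeds, and the finest cycle acts first.

**Lemma 4.1.** *For all values of the seeds, $f$ moves points by at most $C_q$. Both $f$ and $f^{-1}$ map two points at distance $t\le1$ to points at distance at most $\mu^{-2}t^\theta$.*

**Proof:** Phase (a) has bi-Lipschitz constant at most $C_q(\delta_1^{-C_1})^{r^q}=C_qL$, where $L=\delta^{-C_1}$.

In phase (b), denote the input blocks by $x_i$ and the output blocks by $y_i$. Stage $i$ maps $(x_i,z_{i+1})$ to $(z_i,y_{i+1})$, where $z_q=x_q$ and $y_1=z_1$. Lemma 3.6 gives
$$|\Delta z_i|\le3|\Delta z_{i+1}|+L|\Delta x_i|,\qquad|\Delta y_{i+1}|\le L\big(|\Delta x_i|+|\Delta z_{i+1}|\big).$$
It also gives $m_{\delta^{i-1}}(z_i)=m_{\delta^{i-1}}(y_i)$. Hence, by (5),
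$$|\Delta z_{i+1}|\le2|\Delta z_i|+L\big(3|\Delta y_i|+|\Delta y_{i+1}|\big),\qquad|\Delta x_i|\le L\big(|\Delta z_i|+|\Delta y_{i+1}|\big).$$
So phase (b) is $C_qL^2$-bi-Lipschitz. A whole cycle has bi-Lipschitz constant at most
$$C_qL^3\le\delta^{-3C_1-1}\le\mu^{-(1-\theta)}.$$

An unscaled cycle moves points by at most $C_q$. The cycles of scale at most $\mu^j$ therefore move points by at most $C_q\mu^j$ in total, and there are at most $j$ other cycles. Thus $f$ and $f^{-1}$ map points at distance $t$ to points at distance at most
$$\mu^{-(1-\theta)j}\,(t+C_q\mu^j).$$
For $\mu^{j+1}<t\le\mu^j$, this is at most $(1+C_q/\mu)t^\theta\le\mu^{-2}t^\theta$. □

The next proof discloses one cycle per evaluation, in the manner of the chain arguments used for randomized optimization [18]. Write $f_1$ for the $X_1$-component of $f$.

**Lemma 4.2.** *Let a deterministic method evaluate $f$ at $u_1,\dots,u_T$. With probability at least $1-4r^qT^8\delta_1^{c_0d}$, we have $[f_1(u_i)]\le\kappa/3$ for all $i$.*

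**Proof:** Define $f^i$ as follows. Keep the cycles $\Psi_1,\dots,\Psi_i$. In every later cycle, replace each stage by formula (6), with $S^i$ in place of $S$. Consider the simulated run in which the $i$th evaluation is answered by $f^i$.

In this run, $u_i$ depends only on the seeds of $\Psi_1,\dots,\Psi_{i-1}$ and on the seeds $\xi_1,\dots,\xi_{i-1}$ of the other stages.

Fix a stage in a cycle $\Psi_j$ with $j\ge i$. Let $x$ be its first input, in unscaled units, during the computation of $f^i(u_i)$. This input is a function of $u_i$ and of the seeds of earlier stages. Hence $x$ is $i$-fresh for the stage, and $(x,S)$ is independent of its $\zeta$.

Every stage has dimension at least $d$ and ratio at most $\delta_1$. By Lemmas 3.2 and 3.4, $x$ is good and $S(x)=S^i(x)$, except with probability $2T^6\delta_1^{c_0d}$. There are $T$ evaluations and at most $2r^qT$ stages. So all these events hold with the stated probability.

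Assume that they do. The last stage of $\Psi_i$ has a good input. By Lemmas 3.6 and 2.3, it leaves the block $X_1$ clean at scale $\mu^{T-i}$. This is the scale required by phase (a) of $\Psi_{i+1}$.

Each stage of that phase therefore obeys (6) and leaves $X_1$ clean. After unscaling, each piece of $X_q$ ends within $\kappa/3$ of the lattice. The same then holds for the whole block, so $X_q$ is clean at the scale required by phase (b). The stages of phase (b) obey (6) in turn, and they make $X_{q-1},\dots,X_1$ clean at their respective scales.

By induction over the remaining cycles, $f(u_i)=f^i(u_i)$ and $[f_1(u_i)]\le\kappa/3$. This holds for every $i$, so the simulated run is the true run. □

We can now prove the main result.

**Theorem 4.3.** *For every $\theta\in(0,1)$ there are $c,\epsilon_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. For every randomized method that makes at most $\epsilon^{-cn}$ evaluations, there is $h\in\mathcal C_n(\theta)$ on which its output $u$ satisfies*
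$$\Pr\big(\|h(u)\|\le\epsilon\big)\le\epsilon^{cn}.$$

**Proof:** Let $d$ be the largest multiple of $64rb$ for which $\dim X\le n$. For large $n$ we have $d\ge n/(4r^q)$. Identify $\mathbb R^n$ isometrically with $X\times\mathbb R^{n-\dim X}$, and extend $f$ by the identity on the second factor. The estimates in the proof of Lemma 4.1 are unchanged. Put
$$\ell=4\epsilon,\qquad1/\delta_1=\big\lfloor\ell^{-(1-\theta)/(2qr^q)}\big\rfloor,\qquad T=\big\lfloor\delta_1^{-c_0d/10}\big\rfloor.$$
Let $y^*$ have $X_1$-component $(\frac12,\dots,\frac12)$ and all other components zero. Define
$$h(u)=\ell\,\big(f(u/\ell)-y^*\big).$$

We first check (4). Since $\mu\ge\delta^q$, we have $\mu^{-2}\ell^{1-\theta}\le1$. Apply $h$ or $h^{-1}$ to two points at distance $t$, and use Lemma 4.1.

- If $t\le\ell$, the images are at distance at most $\mu^{-2}\ell^{1-\theta}t^\theta\le t^\theta$.
- If $t\ge\ell$, they are at distance at most $t+C_q\ell\le t+\ell^\theta\le2\omega(t)$, provided $\epsilon$ is small.

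Also $\|h(0)\|\le C_q\ell\le1$. Thus $h\in\mathcal C_n(\theta)$ for all values of the seeds.

Consider a deterministic method with at most $T-1$ evaluations, and count its output as one more. For small $\epsilon$, the failure probability in Lemma 4.2 is at most $4r^q/T^2\le1/T$. Outside that event,
$$\|h(u)\|\ge\ell\,(1/2-\kappa/3)>\epsilon.$$

By averaging, a randomized method also succeeds with probability at most $1/T$ on the random instance, and hence on some fixed instance. Finally, $T\ge\epsilon^{-cn}+1$ for a suitable $c=c(\theta)>0$ and all small $\epsilon$. □

## 5. Comparison with upper bounds

We first show that the outer iteration of [5] is fast on these instances.

**Proposition 5.1.** *Let $F=h$, $\varphi=0$ and $0\le\varrho_k\le(2-\beta)/2$. Every step that satisfies (3) has*
$$\|h(u^{k+1})\|^2\le\Big(1-\frac{\beta\alpha_k}{4(1+\alpha_k)^2}\Big)\|h(u^k)\|^2.$$

**Proof:** Drop the index from $\alpha_k$ and $\varrho_k$. Put $y=h(u^k)$ and $z=h(u^{k+1})-y$. Since $\varrho^2\alpha^2+\varrho\alpha\le(\varrho\alpha+\frac12)^2$, test (3) gives
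$$\|(1+\alpha)z+\beta\alpha y\|\le(\varrho\alpha+\tfrac12)\|z\|.$$
Taking the inner product with $z$, we obtain $2\beta\alpha\langle y,z\rangle\le-(1+\beta\alpha)\|z\|^2$. Hence $\|y+z\|^2\le\|y\|^2-\|z\|^2/(\beta\alpha)$. The triangle inequality gives $\beta\alpha\|y\|\le2(1+\alpha)\|z\|$, and the claim follows. □

In [5] the parameters $\alpha_k$ stay in a compact subinterval of $(0,\infty)$. Proposition 5.1 and Theorem 4.3 therefore give the following.

**Corollary 5.2.** *Fix $\beta$ and such an interval, and let $\theta,c,n,\epsilon$ be as in Theorem 4.3. On problem (2) with $h\in\mathcal C_n(\theta)$ and $u^0=0$, any $k_\epsilon=O(\log(1/\epsilon))$ consecutive accepted steps give $\|h\|\le\epsilon$, where $k_\epsilon$ is independent of $n$ and $h$. Yet for every implementation by a method as in Section 1, there is an instance on which these steps are completed within $\epsilon^{-cn}$ evaluations with probability at most $\epsilon^{cn}$.*

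The last proposition records two standard upper bounds that limit any strengthening of Theorem 4.3.

**Proposition 5.3.** *Let $0<\theta\le1$, $0<\epsilon<1$ and $h\in\mathcal C_n(\theta)$. A deterministic method finds $u$ with $\|h(u)\|\le\epsilon$ using at most*
$$\lceil\log_2(1/\epsilon)\rceil\,(5\cdot4^{1/\theta})^n\,\epsilon^{-(1/\theta-\theta)n}$$
*evaluations. If $h$ is also monotone, then $1+100(4/\epsilon)^{2+4/\theta}$ evaluations suffice.*

**Proof:** Suppose that $\|h(u)\|\le2^{-j}$. By (4), $\|u-u^*\|\le2^{1-j\theta}$. The ball of this radius about $u$ has a net of mesh $2^{-(j+2)/\theta}$ with at most $(5\cdot4^{1/\theta}2^{j(1/\theta-\theta)})^n$ points. One of them has residual at most $2^{-j-1}$. Starting from $u=0$ and repeating gives the first bound.

For monotone $h$, put $a=\epsilon/4$ and $s=a^{1/\theta}$. The zero $u_a$ of $h+aI$ satisfies $\|u_a\|\le\|u^*\|\le2$, and $\|h(u)+au\|\le5$ whenever $\|u-u_a\|\le2$. Starting from $0$, iterate
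$$u\leftarrow u-\frac{as^2}{25}\big(h(u)+au\big).$$
While $\|u-u_a\|\ge s$, each step decreases $\|u-u_a\|^2$ by at least $a^2s^4/25$. Once $\|u-u_a\|<s$, we have $\|h(u)\|\le2a+2s^\theta=\epsilon$. □

**Table 1:** Worst-case cost of reaching $\|h(u)\|\le\epsilon$ on $\mathcal C_n(\theta)$, for fixed $\theta$, large $n$ and small $\epsilon$.

| Setting | Quantity counted | Cost |
|---|---|---|
| $\theta\le1$, parameters as in Corollary 5.2 | outer iterations | $O(\log(1/\epsilon))$ |
| $\theta<1$, deterministic or randomized | evaluations | $\epsilon^{-\Theta(n)}$ |
| $\theta=1$ | evaluations | at most $20^n\lceil\log_2(1/\epsilon)\rceil$ |
| $\theta\le1$, $h$ monotone | evaluations | $O(\epsilon^{-2-4/\theta})$ |

## 6. Conclusions

For every fixed Hölder exponent below 1, and for large $n$ and small $\epsilon$, the simplest instances of the GMVI have evaluation complexity $\epsilon^{-\Theta(n)}$, even with randomization. The convergence theory of [5] therefore cannot be strengthened to an evaluation bound polynomial in $n$ and $1/\epsilon$, even under the additional assumption (4). Such a bound needs more structure or a stronger oracle. The constant $c(\theta)$ from our proof is very small. Proposition 5.3 shows that it must tend to zero as $\theta\to1$, but we have not determined its best value.
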